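# The Noise Limit of Blind PnP Matching for Evenly Sampled Models Jumps at Camera Distance $N^{1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind perspective-$n$-point (PnP), $N$ random model points under an affine camera can be matched exactly to their noisy images if and only if the noise is $o(1/N)$. We determine, up to a factor $N^{o(1)}$, how much a better sampling of the model can raise this limit for near and for distant cameras. We consider a unit-size model, a random camera at distance of order $L$, Gaussian noise, and no outliers or occlusion.

If $L\gg\sqrt N$, a voxel model of an asymmetric solid tolerates noise $o((N\log N)^{-1/2})$ with the pose unknown, and no model does better in order. If $L\le N^{1/2-\varepsilon}$, every model that evenly covers a solid or a closed surface defeats every estimator at noise $N^{-1+\varepsilon}$, even with the pose known. For evenly sampled models, the optimal noise exponent therefore jumps from $-1$ to $-1/2$. The lower bound uses the three-dimensional Kakeya theorem of Wang and Zahl.

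## 1. Introduction

Blind PnP asks for a camera pose and for the correspondences between a 3D point set and its unordered image. Bhattacharjee, Campbell and Shome [1] estimate the pose by matching moments and then give each observation the label of its nearest projection. On rendered laser scans with a million points, their poses are very accurate, yet 21 to 25% of the labels are wrong.

Their Theorem A4 locates this limit for independent random points under an affine camera. With noise of standard deviation $s$, all labels can be recovered with probability tending to one exactly when $Ns\to0$. The obstruction is a single pair of projections that happen to lie within $1/N$ of each other.

Typical neighbors in the image are much farther apart, at distance $N^{-1/2}$. Moreover, the user chooses the model points, often by a voxel grid or by farthest-point sampling. Can an even sampling avoid close pairs from most viewpoints, and so move the limit from $1/N$ toward $N^{-1/2}$? The answer depends abruptly on the distance of the camera.

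**Contributions.** All results concern fully visible models and the random camera of Sec. 3.

- For distant and affine cameras, we improve the limit by a factor $\sqrt{N/\log N}$, which is optimal. The model is a voxel grid in an asymmetric solid, and the estimator matches the fourteen moments of [1] (Theorem 2 and Proposition 1).
- For $L\le N^{1/2-\varepsilon}$, no even sampling of a solid or closed surface improves it by a power of $N$ (Theorem 1).
- In that range, with $L$ above a constant and $N^{-1+\varepsilon}\le s\le N^{-1/2}$, the best achievable number of wrong labels for such models has order $N^2s^2$.

## 2. Related work

**Matching thresholds.** Kunisky and Niles-Weed [2] determine when the maximum-likelihood matching of Gaussian points is exact. In the plane, their threshold is $s\asymp1/N$. Schwengber and Oliveira [3] treat other distributions and bound the error of all estimators through disjoint close pairs, as our Lemma A2 does. Theorem A4 of [1] adds an unknown affine camera. These results obtain close pairs from the independence of the points. Collier and Dalalyan [4] allow deterministic points and take their separation as a parameter. We show that close pairs occur in the image of every evenly sampled model, however it was designed.

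**Projections of point sets.** Eades, Houle and Webber [5] search for one viewpoint that separates given points. Marklof and Strömbergsson [6] describe the fine distribution of directions to lattice points. Radial projection theorems [7] bound the size of an image from below. Our question concerns the closest pairs in a typical image of an arbitrary even sample.

**Tubes and incidences.** Comparing incidence counts across scales goes back to Roth's work on the Heilbronn problem and was developed by Cohen, Pohoata and Zakharov [8]. Our Fourier step is the high–low argument of Guth, Solomon and Wang [9]. Their three-dimensional theorem treats tubes with equal spacing in position and direction, and they note that tubes in every direction lead to the Kakeya problem. A distant camera produces unequal spacings, so we use the theorem of Wang and Zahl [10, 11]. Splitting a function into one part small in $L^1$ and one controlled in $L^2$ follows Guth, Iosevich, Ou and Wang [12].

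## 3. Problem statement

**Input & camera.** A model is a set $\mathcal Y=\{y_1,\dots,y_N\}$ in the unit ball $B(0,1)\subset\mathbb R^3$. Fix $L\in[4,\infty]$. A camera $\theta=(R,\lambda,o)$ consists of a rotation $R$, a scale $\lambda\in[\frac12,1]$ and an offset $o$ in the closed unit disk. Let $O$ be the first two rows of $R$ and $n$ the third. The projection is

$$
\Pi_\theta(y)=\frac{\lambda Oy+o}{1+\lambda\,n\cdot y/L}.\tag{1}
$$

For finite $L$, this is a pinhole camera with focal length $L$, translation $(o,L)/\lambda$ and center $c=-R^\top(o,L)/\lambda$. For $L=\infty$, it is scaled orthography. In both cases $|\Pi_\theta(y)|\le8/3$, so noise is measured relative to the size of the image.

All six pose parameters are random: $R$, $\lambda$ and $o$ are independent and uniform. Some randomness is needed, since every model has viewpoints that superimpose two of its points.

**Correspondences & noise.** The observations are

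$$
u_i=\Pi_\theta(y_{\sigma(i)})+w_i,\qquad w_i\sim\mathcal N(0,s^2I_2),\qquad i=1,\dots,N.
$$

The permutation $\sigma$ is uniform, and $\theta,\sigma,w_1,\dots,w_N$ are independent.

**Task.** An estimator knows $\mathcal Y$ and $L$ and returns labels $\hat\sigma(i)$. We write $W$ for the number of wrong labels. Exact recovery means $\Pr[W=0]\to1$. Our lower bounds also give the estimator $\theta$ and $s$.

## 4. Limits of exact matching

### 4.1. Preliminaries

An even sample leaves no hole much wider than its average spacing.

**Definition 1 (Even models).** Fix $0<\rho\le1$ and $M\ge1$. A model is *even* if one of the following holds.

- **Solid.** Every point of $B(0,\rho)$ lies within $MN^{-1/3}$ of a model point.
- **Surface.** For some open set $\Omega$ with $B(0,\rho)\subset\Omega\subset B(0,1)$, every point of $\partial\Omega$ lies within $MN^{-1/2}$ of a model point.

No independence or separation is assumed.

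To recover an unknown pose we also need asymmetry, which we measure as in [1]. Normalize a distribution on $\mathbb R^3$ to zero mean and identity covariance, and let $T$ collect its third and fourth moments. Let $\mathcal F_T(O)$ be the same moments after projection by a $2\times3$ matrix $O$ with orthonormal rows, and put

$$
\Gamma_T=\inf_{O\ne O'}\frac{\|\mathcal F_T(O)-\mathcal F_T(O')\|}{\|O-O'\|}.
$$

The constant $\Gamma_T$ is Lipschitz in $T$ [1, Lemma A5] and positive for almost every set of 34 points [1, Theorem A1].

**Definition 2 (Voxel models).** An *asymmetric solid* is an open set $\Omega\subset B(0,1)$ that contains the origin, has a boundary of measure zero, and has $\Gamma_T>0$ for its uniform distribution. Its *voxel models* are the sets $h\mathbb Z^3\cap\Omega$.

Asymmetric solids exist. Take 34 points with $\Gamma_T>0$, move one to the origin, shrink the set into $B(0,\frac12)$, and replace the points by small equal balls. Continuity keeps $\Gamma_T$ positive. For small $h$, voxel models have $N\asymp h^{-3}$ and are even, with constants independent of $h$.

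**Moment estimator.** Let $\phi_4$ list the fourteen monomials of degrees one to four in two variables, and put $\mu_L(\theta)=\frac1N\sum_j\phi_4(\Pi_\theta(y_j))$. The estimator takes a global minimizer $\hat\theta$ of $\|\mu_L(\theta)-\frac1N\sum_i\phi_4(u_i)\|$. It labels each observation by the nearest point $\Pi_{\hat\theta}(y_j)$. This is the fit of [1] without its image normalization and refinement.

### 4.2. A lower bound for every even model

**Theorem 1 (Near cameras).** *Fix $\rho$, $M$ and $\varepsilon\in(0,\frac12)$. There are $C,\gamma>0$ with the following property. Let the model be even, with $N\ge C$, and let*

$$
4\le L\le N^{1/2-\varepsilon},\qquad s\ge N^{-1+\varepsilon},\qquad 1\le k\le N^{\varepsilon/2}.
$$

*Then every estimator, even one that knows the camera, satisfies*

$$
\Pr\Big[W\ge\frac{\min\{N^2s^2,N\}}{Ck^2}\Big]\ge1-\frac Ck-CN^{-\gamma}.
$$

Letting $k\to\infty$ shows that $\Pr[W=0]\to0$. A large constant $k$ gives at least a constant times $\min\{N^2s^2,N\}$ wrong labels with probability $0.99$.

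### 4.3. Models that attain the limits

**Theorem 2 (Voxel models).** *For every asymmetric solid there is a constant $C$ with the following property. For its voxel models with $N\ge C$, every $L\in[C,\infty]$ and every $s>0$, the moment estimator satisfies $\mathbb EW\le C(N^2s^2+1)$ and*

$$
\Pr[W>0]\le\frac CN+C\min\Big\{N^2s^2,\ Ns^2\log N+\frac N{L^2}\Big\}.
$$

A voxel model has about $N^2$ pairs but only $O(N)$ difference vectors. An affine camera treats all pairs with the same difference alike, so few viewing directions are bad. Perspective moves each projection by $O(1/L)$, which is harmless when $1/L\ll N^{-1/2}$. Theorem 1 shows that the exponent in this condition is sharp. The logarithm is also necessary.

**Proposition 1 (Packing bound).** *There is an absolute constant $C$ such that, for $N\ge C$ and $s\ge C(N\log N)^{-1/2}$, every model, camera and estimator satisfy $\Pr[W=0]\le e^{-\sqrt N/28}$.*

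The three statements give the following picture.

| Camera distance | Exact recovery by a voxel model, pose unknown | Impossible even with the pose known |
|---|---|---|
| $C\le L\le N^{1/2-\varepsilon}$ | $s=o(1/N)$ | $s\ge N^{-1+\varepsilon}$, for every even model |
| $L/\sqrt N\to\infty$, or $L=\infty$ | $s=o\big((N\log N)^{-1/2}\big)$ | $s\ge C(N\log N)^{-1/2}$, for every model |

In particular, when $L=N^\alpha$, the optimal noise exponent for even models is $-1$ for all $0<\alpha<\frac12$ and $-\frac12$ for all $\alpha>\frac12$.

### 4.4. Role of the assumptions

Theorem 1 needs a three-dimensional model. By Lemma A1, a planar grid keeps its projections about $N^{-1/2}$ apart from every viewpoint that is not nearly edge-on.

The theorem also needs the camera center to vary in three dimensions. A camera at a known height allows the larger noise at any distance.

**Proposition 2 (Centers in a plane).** *Let $4\le L<\infty$ and $S(y)=y/(1-y_3/L)$. For small $h$, the model $\{y\in B(0,1):S(y)\in h\mathbb Z^3\}$ is even. Consider any random camera of the form (1) with $c_3=L$, whose direction $c/|c|$ has density at most $B$ on the sphere. With probability at least $1-CBNd^2$, all projections are more than $d$ apart, where $C$ is absolute.*

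For fixed $B$ and a known pose, nearest-projection labels are therefore exact when $s=o((N\log N)^{-1/2})$.

## 5. Conclusion

The $1/N$ threshold of [1] was proved for random models and affine cameras. For those cameras, a voxel grid raises it to the packing limit. For perspective cameras up to distance $N^{1/2-\varepsilon}$, its exponent holds for every even model.

**Limitations.** We assume that every point is visible, as in the rendered scans of [1]. For surfaces, our close pairs join the front of the object to its back, so the proof does not cover opaque objects. The results are asymptotic, and we give no numerical constants and no running time for the global moment fit.

**Future work.** We do not know whether $Ns\to\infty$ suffices in Theorem 1, or how the threshold behaves within the window $L=N^{1/2-o(1)}$.

## References

[1] S. S. Bhattacharjee, D. Campbell and R. Shome. Correspondence-free camera pose estimation by matching moments. arXiv:2611.20797, 2026.

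[2] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.

[3] L. da Rocha Schwengber and R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469, 2024.

[4] O. Collier and A. Dalalyan. Minimax rates in permutation estimation for feature matching. *JMLR*, 2016.

[5] P. Eades, M. Houle and R. Webber. Finding the best viewpoints for three-dimensional graph drawings. *Graph Drawing*, 1997.

[6] J. Marklof and A. Strömbergsson. The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.*, 2010.

[7] T. Orponen, P. Shmerkin and H. Wang. Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. arXiv:2209.00348, 2022.

[8] A. Cohen, C. Pohoata and D. Zakharov. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253, 2023.

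[9] L. Guth, N. Solomon and H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.*, 2019.

[10] H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.

[11] L. Guth, H. Wang and J. Zahl. A streamlined proof of the Kakeya set conjecture in $\mathbb R^3$. arXiv:2601.14411, 2026.

[12] L. Guth, A. Iosevich, Y. Ou and H. Wang. On Falconer's distance set problem in the plane. *Invent. Math.*, 2020.

## A. Proofs

The constant $C$ may change between lines and depends only on the data fixed in the statement being proved. We write $x=(\underline x,x_3)$ for $x\in\mathbb R^3$, and $|E|$ for the Lebesgue measure of a set. A *secant* is a line through two model points.

**Outline of the proof.** Two projections are close when the camera center is near their secant (Sec. A.1). The secants of an even model fill most of a region of line space at resolution about $N^{-1/2}$ (Sec. A.2). Any such family of lines passes very near most camera centers (Sec. A.3). Section A.4 combines these facts to prove Theorem 1. Sections A.5 and A.6 prove the remaining statements.

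### A.1. Close pairs & wrong labels

**Lemma A1 (Image distances).** *Let $y\ne y'$ lie in the unit ball, and let $\ell$ be the line through them.*

*(a) For finite $L$ and any camera (1), let $\Delta$ be the distance from $y'$ to the line through $c$ and $y$. Then*

$$
\tfrac25\Delta\le|\Pi_\theta(y)-\Pi_\theta(y')|\le2\Delta,\qquad
\Delta=\frac{|y-y'|\operatorname{dist}(c,\ell)}{|c-y|},\qquad
\tfrac34L\le|c-y|\le4L.
$$

*(b) For finite $L$, the random center has density at most $L^{-3}$. For every $L\in[4,\infty]$,*

$$
\Pr\big[|\Pi_\theta(y)-\Pi_\theta(y')|\le d\big]\le Cd^2/|y-y'|^2.
$$

*Proof.* *Part (a).* Let $\tilde y$ be the point of the viewing ray of $y$ at the depth of $y'$. The image distance is $|y'-\tilde y|$ times $\lambda/(1+\lambda n\cdot y'/L)\in[\frac25,\frac43]$. The angle between this ray and the optical axis has tangent $|\Pi_\theta(y)|/L\le\frac23$, so $\Delta\le|y'-\tilde y|\le\frac54\Delta$. This gives the first claim. The second computes the area of the triangle $cyy'$ in two ways. The third follows from $L\le|c|\le3L$.

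*Part (b).* The direction of $c$ is uniform and independent of $|c|=\sqrt{L^2+|o|^2}/\lambda$, whose density is at most $2/L$. This bounds the density of $c$. By (a), the event puts $c$ in the part of $B(0,3L)$ within $10Ld/|y-y'|$ of $\ell$, which has volume at most $CL^3d^2/|y-y'|^2$. For $L=\infty$, use the area of a spherical cap:

$$
\Pr[|Oz|\le d]\le d^2/|z|^2\qquad(z\ne0).\tag{A1}
$$

∎

**Lemma A2 (Disjoint close pairs).** *Fix a camera under which $m$ disjoint pairs of model points have image distance at most $d$. Put $\beta=\Phi(-d/(\sqrt2s))$, with $\Phi$ the standard normal distribution function. Every estimator satisfies $\Pr[W\le\beta m/2]\le e^{-\beta m/7}$.*

*Proof.* Reveal the labels outside the pairs and the two observations that belong to each pair. There remain $m$ independent fair bits. Each is seen through its own Gaussian vector in $\mathbb R^4$, with covariance $s^2I_4$ and two possible means at distance at most $\sqrt2d$.

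Let $\beta_i$ be the smaller posterior probability of bit $i$. The $\beta_i$ are independent, and $\mathbb E\beta_i$ is the Bayes error, which is at least $\beta$. Given all data, the bits are independent, and any label for the first observation of pair $i$ is wrong with probability at least $\beta_i$. Hence $\mathbb E2^{-W}\le(1-\beta/2)^m$. Markov's inequality bounds the stated probability by $(2/e)^{\beta m/2}\le e^{-\beta m/7}$. ∎

### A.2. Secants of an even model

Put $\kappa=\rho/100$, and consider the lines

$$
\ell(p,v)=\{(\kappa(p+zv),z):z\in\mathbb R\},\qquad(p,v)\in\mathcal R=[0,1)^2\times[-2,2)^2.
$$

With $\pi_v(x)=\underline x/\kappa-x_3v$, a point $x$ lies on $\ell(p,v)$ exactly when $\pi_v(x)=p$. For a negative power of two $a$, tile $\mathcal R$ by half-open cubes of side $a$, called *cells*. A cell is *empty* if none of its lines is a secant.

**Lemma A3 (Few cells are empty).** *There is $C_1\ge1$, depending on $\rho$ and $M$, such that for every even model with $N\ge C_1$ and $C_1N^{-1/2}\le a\le N^{-1/3}$, the empty cells have total volume at most $C_1/(Na^2)$.*

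*Proof.* *Step 1. Supported lines.* Put $\omega=\rho a/20$. Call $(p,v)$ *supported* if there are model points $y^+$ and $y^-$ with

$$
\pm y_3^\pm\ge\rho/4,\qquad|\pi_v(y^\pm)-p|\le\omega.
$$

Their secant $\ell(p',v')$ satisfies $|p'-p+y_3^\pm(v'-v)|\le\omega$. Hence $|p'-p|\le\omega$ and $|v'-v|\le4\omega/\rho=a/5$. In an empty cell, the concentric cube of side $a/2$ therefore contains no supported point. It suffices to bound the volume of the unsupported part of $\mathcal R$ by $C/(Na^2)$.

*Step 2. Surfaces.* At heights $\pm\rho/2$, every line of $\mathcal R$ lies in $B(0,\rho)$. It therefore meets $\partial\Omega$ at points $x^\pm$ with $\pm x_3^\pm\ge\rho/2$. The nearest model points satisfy $|\pi_v(y^\pm)-p|\le(\kappa^{-1}+3)MN^{-1/2}$. If $C_1$ is large, every line is supported.

*Step 3. Solids.* We use a discrete form of the classical $L^2$ argument for projections. By reflection, it suffices to treat $y^+$.

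Tile the cube $[-\rho/4,\rho/4]^2\times[\rho/4,3\rho/4]\subset B(0,\rho)$ by cubes $Q$ of side $h\in[3MN^{-1/3},6MN^{-1/3}]$. Each contains a model point $y_Q$, and $4\omega\le h$. Let $\nu_Q$ be a mass $h^3$ at $y_Q$ minus Lebesgue measure on $Q$. It has total mass zero and total variation $2h^3$.

Let $\psi$ be the uniform probability density on the disk of radius $\omega$, and define

$$
Z(p,v)=\sum_Q\int\psi(p-\pi_v(x))\,d\nu_Q(x).
$$

For $(p,v)\in\mathcal R$, the integrand vanishes unless $|\underline x|\le6\kappa<\rho/4$. The Lebesgue parts thus contribute exactly $-\kappa^2\rho/2$. If no point $y^+$ exists, then $Z(p,v)=-\kappa^2\rho/2$. It remains to show that $\int_{\mathcal R}Z^2\le Ch^3/\omega^2$.

*Step 4. The mean square.* Fix a smooth, compactly supported $\chi\ge0$ with $\chi\ge1$ on $[-2,2]^2$. With $\Psi=\psi*\psi$, integration over all $p$ gives

$$
\int_{\mathcal R}Z^2\le\sum_{Q,Q'}\iint K(x-x')\,d\nu_Q(x)\,d\nu_{Q'}(x'),\qquad
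K(z)=\int\Psi(\pi_v(z))\chi(v)\,dv.
$$

We have $0\le K\le C\omega^{-2}$. The $O(h^{-3})$ pairs of equal or touching cubes therefore contribute at most $Ch^3/\omega^2$.

The function $K_0(z)=z_3^{-2}\chi(\underline z/z_3)$, extended by zero to $z_3=0$, is smooth away from the origin and homogeneous of degree $-2$. For $|z|\ge4\omega$, a change of variables gives

$$
K(z)=\int\Psi(e)\,K_0(\underline z/\kappa-e,z_3)\,de.
$$

Here $|e|\le2\omega$, so the argument of $K_0$ has norm at least $|z|/2$. Thus $\|\nabla^2K(z)\|\le C|z|^{-4}$.

Both measures have mass zero, so two cubes at distance in $[jh,(j+1)h)$, with $j\ge1$, contribute at most $Ch^6\cdot h^2(jh)^{-4}$. There are $O(h^{-3}j^2)$ such pairs. Summing over $j$ gives at most $Ch\le Ch^3/\omega^2$. Finally, $h^3/\omega^2\le C/(Na^2)$. ∎

### A.3. Equidistribution of thin tubes

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. We use the theorem of Wang and Zahl [10] in the form of [11, Theorem 1.1].

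**Kakeya theorem.** *Given $\beta>0$, there is $\eta>0$ such that, for all small $\delta$, the following holds. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\sum_{T\subset V}|T|\le\delta^{-\eta}|V|$ for every convex set $V$. If measurable sets $E_T\subset T$ satisfy $\sum|E_T|\ge\delta^\eta\sum|T|$, then $|\bigcup E_T|\ge\delta^\beta\sum|T|$.*

This estimate allows the union to have vanishing volume, whereas we need to cover nearly all camera centers. The next lemma reaches that conclusion when the total volume of the tubes exceeds one by a small power.

Let $\varphi_r$ be the uniform probability density on $[-r/2,r/2)^2$.

**Lemma A4 (One line per cell).** *Fix $\alpha>0$. Let $a$, $b$ and $1/H$ be negative powers of two, and put $D=H^2$ and $\delta=Dab$. Suppose that $a,b\le1/D$ and $D\ge\delta^{-\alpha}$. Tile $[-2,2)^2$ by squares of side $b$ and $[0,1)^2$ by squares of side $a$. From each product of two such squares, choose any one pair $(q,p)$, and set*

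$$
f_r(U,t)=a^2b^2\sum_{(q,p)}\varphi_r(U-q-tp).
$$

*There are $C,\gamma>0$, depending only on $\alpha$, such that every power of two $r\in[\delta,1/H]$ satisfies*

$$
\int_{[0,1]^3}|f_r-1|\,dU\,dt\le C\delta^\gamma.
$$

*Proof.* The integral is at most 17, so we may assume that $\delta$ is small. Then $H\ge\delta^{-\alpha/2}$ is large. Note that $\delta\le\min\{a,b\}$.

*Step 1. The coarsest scale.* Let $r=1/H$ and $(U,t)\in[0,1]^3$. Fix a square of slopes $p$, with corner $p_0$. A chosen pair contributes when $q+t(p-p_0)$ lies in the square of side $r$ centered at $U-tp_0\in[-1,1]^2$.

In each coordinate, $q+t(p-p_0)$ is within $a+b\le2/D$ of every point of the $b$-square of $q$. The contributing $b$-squares therefore have total area between $(r-4/D)^2$ and $(r+4/D)^2$. Summing over the $a^{-2}$ squares of slopes gives

$$
|f_{1/H}-1|\le C/H\quad\text{on }[0,1]^3.\tag{A2}
$$

*Step 2. Groups of nearly parallel tubes.* Divide the slopes into $D^2$ squares $\tau$ of side $1/D$. Each group contains $16\delta^{-2}$ lines $t\mapsto(q+tp,t)$. On each line, take the segment of length 20 centered at $t=1$, and let $T$ be its $\delta$-neighborhood. After scaling by $1/20$, these sets are tubes in the unit ball.

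We claim that a convex set $V$ contains at most $C|V|\delta^{-2}$ of the sets $T$ from one group. We may assume that $V$ is bounded and contains one of them. Its section $V_1$ at $t=1$ contains a disk of radius $\delta$. Since $V$ has points at $t=0$ and $t=2$, we have $|V|\ge\frac23|V_1|$. By John's theorem, $V_1$ lies in a rectangle with sides $l_1,l_2\ge\delta$ and $l_1l_2\le C|V_1|$.

Suppose that $V$ contains the sets $T$ of $(q,p)$ and $(q',p')$. Taking midpoints between heights 0 and 2 shows that $V_1$ contains

$$
\tfrac12(q+q')+p,\qquad\tfrac12(q+q')+p',\qquad q+p,\qquad q'+p'.
$$

Thus $p-p'\in V_1-V_1$ and $q-q'\in2(V_1-V_1)$. The slopes lie in the intersection of $\tau$ with a $2l_1\times2l_2$ rectangle, and the intercepts lie in a $4l_1\times4l_2$ rectangle. Counting the squares that meet these sets bounds the number of lines by

$$
C\prod_{i=1}^2\Big(1+\frac{\min\{l_i,1/D\}}a\Big)\Big(1+\frac{l_i}b\Big)
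\le C\prod_{i=1}^2\Big(1+\frac{l_i}a+\frac{l_i}b+\frac{l_i}{Dab}\Big)
\le C\frac{l_1l_2}{\delta^2}.
$$

This proves the claim.

*Step 3. Removing high multiplicity.* Define

$$
g_\tau(U,t)=\mathbf 1_{[0,2]}(t)\sum_{(q,p):\,p\in\tau}\delta^2\varphi_\delta(U-q-tp).
$$

Then $\int g_\tau=32$ and $g_\tau\le\sum_T\mathbf 1_T$, where the sum is over the group. The set $E=\{g_\tau>\delta^{-\alpha/4}\}$ has volume at most $32\delta^{\alpha/4}$.

Apply the Kakeya theorem, after scaling, with $\beta=\alpha/8$ and $E_T=T\cap E$. Step 2 gives the hypothesis on convex sets, and $\sum|T|\asymp1$. The conclusion would give $|E|\ge\delta^{\alpha/8}/C$, which is false for small $\delta$. The other hypothesis therefore fails, so $\sum|T\cap E|\le C\delta^\eta$. With $G_\tau=g_\tau\mathbf 1_{E^c}$, we obtain

$$
\|g_\tau-G_\tau\|_1\le C\delta^\eta,\qquad\|G_\tau\|_2^2\le32\,\delta^{-\alpha/4}.\tag{A3}
$$

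*Step 4. Two consecutive scales.* Fix a power of two $r\in[\delta,1/H)$. Let $P_r$ be the uniform probability measure on the centers of the $\delta$-squares that tile $[-r/2,r/2)^2$, so that $\varphi_r=P_r*\varphi_\delta$. The measure $J=P_r-P_{2r}$ has total variation at most 2, and $|\hat J(\xi)|\le C\min\{1,r|\xi|\}$. With convolution in $U$,

$$
f_r-f_{2r}=D^{-2}\sum_\tau J*g_\tau\qquad(0\le t\le2).
$$

Let $p_\tau$ be the lower left corner of $\tau$. We average along its direction:

$$
\mathcal A_\tau F(U,t)=\frac1{Hr}\int_0^{Hr}F(U+zp_\tau,t+z)\,dz.
$$

If $t\in[0,1]$, then $t+z\in[0,2]$. For a line in the group, this shift changes $U-q-tp$ by $z(p_\tau-p)$, whose norm is at most $2r/H$. Such a translation changes $\varphi_r$ and $\varphi_{2r}$ by at most $C/H$ in $L^1$. Hence

$$
\|J*g_\tau-\mathcal A_\tau(J*g_\tau)\|_{L^1(\mathbb R^2\times[0,1])}\le C/H.
$$

Averaging does not increase the $L^1$ norm. By (A3) and the Cauchy–Schwarz inequality on the unit cube,

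$$
\|f_r-f_{2r}\|_{L^1([0,1]^3)}\le\frac CH+C\delta^\eta+\Big\|D^{-2}\sum_\tau\mathcal A_\tau(J*G_\tau)\Big\|_{L^2(\mathbb R^3)}.\tag{A4}
$$

*Step 5. Near-orthogonality of the groups.* The Fourier multiplier of $F\mapsto\mathcal A_\tau(J*F)$ satisfies

$$
|m_\tau(\xi,\zeta)|\le C\min\{1,r|\xi|\}\,\min\Big\{1,\frac1{Hr|\zeta+p_\tau\cdot\xi|}\Big\}.
$$

Let $\xi\ne0$, and suppose by symmetry that $|\xi_1|\ge|\xi|/2$. Along each of the $D$ rows of corners $p_\tau$, the numbers $Hr(\zeta+p_\tau\cdot\xi)$ form a progression with spacing at least $r|\xi|/(2H)$. Therefore

$$
\sum_\tau|m_\tau|^2\le CD\min\{1,r|\xi|\}^2\Big(1+\frac H{r|\xi|}\Big)\le CDH.
$$

By Cauchy–Schwarz, Plancherel and (A3), the square of the last term in (A4) is at most

$$
D^{-4}\cdot CDH\cdot D^2\delta^{-\alpha/4}=C\delta^{-\alpha/4}/H\le C\delta^{\alpha/4}.
$$

Sum (A4) over at most $\log_2(1/\delta)$ scales and add (A2). The lemma follows with $\gamma=\frac12\min\{\eta,\alpha/8\}$. ∎

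### A.4. Proof of Theorem 1

*Step 1. Scales.* Put $d=\min\{s,N^{-1/2}\}\ge N^{-1+\varepsilon}$. Choose powers of two $a,\Lambda,r$ and a power of four $D$ with

$$
C_1\sqrt{k/N}\le a<2C_1\sqrt{k/N},\qquad\frac L4<\Lambda\le\frac L2,\qquad
\frac{\Lambda d}2<r\le\Lambda d,\qquad N^{\varepsilon/4}\le D<4N^{\varepsilon/4}.
$$

Then $\Lambda\ge2$. Set $b=\Lambda a$ and $\delta=Dab$. The hypotheses on $L$ and $k$ give

$$
b\le CN^{-3\varepsilon/4},\qquad\delta\le C\Lambda N^{-1+3\varepsilon/4}.
$$

For large $N$, it follows that

$$
a\le N^{-1/3},\qquad1/N\le\delta\le r\le b\le1/D.
$$

Thus Lemma A3 applies, and so does Lemma A4 with $\alpha=\varepsilon/4$. The upper bound on $L$ is used only to obtain $b\le1/D$.

*Step 2. Coordinates for the center.* A bounded number of rotated copies of the cone $0\le c_1,c_2<\kappa c_3$ cover all directions. Evenness and the distribution of $c$ are invariant under rotation. It therefore suffices to bound the probability of the exceptional centers in this one cone.

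Write $c=(\kappa U/t,\Lambda/t)$. Since $L\le|c|\le3L$, we have $U\in[0,\Lambda)^2$ and $t\in[\frac1{12},1]$. The Jacobian is $\kappa^2\Lambda t^{-4}$. By Lemma A1(b), a set $E$ of pairs $(U,t)$ has probability at most $C|E|/\Lambda^2$.

For a line $\ell(p,v)$, put $q=\Lambda v$. At height $c_3$, its horizontal distance from $c$ is $(\kappa/t)|U-q-tp|$. Call the line *near* if $\varphi_r(U-q-tp)>0$. A near line passes within $12\kappa r$ of $c$. By Lemma A1(a), two model points on it have image distance at most $64\kappa r/L\le d$.

*Step 3. Many secants are near.* Choose one secant in every nonempty cell and an arbitrary line in every empty cell. In the coordinates $(q,p)$, the cells are products of $b$-squares and $a$-squares, and they tile $[-2\Lambda,2\Lambda)^2\times[0,1)^2$. Let

$$
F(U,t)=a^2b^2\sum\varphi_r(U-q-tp),
$$

with the sum over all chosen lines.

For each $U_0\in\{0,\dots,\Lambda-1\}^2$, apply Lemma A4, translated by $U_0$, to the lines with $q\in U_0+[-2,2)^2$. The other lines only increase $F$. Hence the part of $[0,\Lambda)^2\times[0,1]$ where $F<\frac12$ has volume at most $C\Lambda^2\delta^\gamma$.

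By Lemma A3, at most $Ca^{-4}/k$ cells are empty. Their contribution to $F$ has integral at most $Cb^2/(a^2k)=C\Lambda^2/k$ over $0\le t\le1$. It therefore exceeds $\frac14$ on a set of volume at most $C\Lambda^2/k$.

These two exceptional sets have probability at most $C\delta^\gamma+C/k$. Outside them, secants contribute at least $\frac14$ to $F$. The number of chosen secants that are near is then at least

$$
\frac{r^2}{4a^2b^2}\ge\frac{d^2}{16a^4}\ge\frac{N^2d^2}{Ck^2}.
$$

*Step 4. Disjoint pairs.* Suppose that two near secants $\ell(p,v)$ and $\ell(p',v')$ share a model point $y$. Then $p-p'=-y_3(v-v')$, and nearness gives

$$
(\Lambda-ty_3)\,\|v-v'\|_\infty\le r\le\Lambda a.
$$

Since $\Lambda\ge2$, both $v-v'$ and $p-p'$ have entries of size at most $2a$. Each model point thus lies on at most $5^4$ of the chosen near secants.

A greedy selection gives $m\ge N^2d^2/(Ck^2)\ge N^\varepsilon/C$ disjoint pairs at image distance at most $d\le s$. Apply Lemma A2, where $\beta\ge\Phi(-1/\sqrt2)$. Since $N^2d^2=\min\{N^2s^2,N\}$ and $\delta\le N^{-\varepsilon/4}$, the theorem follows after renaming $C$ and $\gamma$. ∎

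### A.5. Proof of Theorem 2

Write $A=\lambda O$, and measure the distance between cameras by $\operatorname{dist}(\theta,\theta')=\|A-A'\|+|o-o'|$.

*Step 1. Affine moments.* As $h\to0$, the moments of the voxel model converge to those of $\Omega$. For large $N$, both $\Gamma_T$ and the eigenvalues of the model covariance $\Sigma_{\mathcal Y}$ are therefore bounded below.

For $L=\infty$, the image has mean $A\bar y+o$, where $\bar y$ is the model mean, and covariance $\Sigma=A\Sigma_{\mathcal Y}A^\top$. The matrix $\tilde O=\Sigma^{-1/2}A\Sigma_{\mathcal Y}^{1/2}$ has orthonormal rows, and the normalized third and fourth image moments are $\mathcal F_T(\tilde O)$.

The image mean, $\Sigma^{1/2}$ and the normalized moments are smooth functions of the fourteen moments wherever the covariance is positive definite. All vectors $\mu_\infty(\theta)$ lie in one compact subset of that region, so these functions are uniformly Lipschitz. The lower bound on $\Gamma_T$ makes $\tilde O$ a Lipschitz function of $\mu_\infty$. The same then holds for $A=\Sigma^{1/2}\tilde O\Sigma_{\mathcal Y}^{-1/2}$ and for $o$. Thus

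$$
\operatorname{dist}(\theta,\theta')\le C\|\mu_L(\theta)-\mu_L(\theta')\|\tag{A5}
$$

holds for $L=\infty$.

*Step 2. Perspective moments.* The function

$$
G(A,o,e)=\frac1N\sum_j\phi_4\Big(\frac{Ay_j+o}{1+e\cdot y_j}\Big)
$$

has uniformly bounded first and second derivatives on the convex set $\|A\|_{\rm op}\le1$, $|o|\le1$, $|e|\le\frac14$. We have $\mu_\infty=G(A,o,0)$ and $\mu_L=G(A,o,e)$, where

$$
e=\frac{\lambda n}L=\frac{A_1\times A_2}{L|A_1|}
$$

and $A_1,A_2$ are the rows of $A$. Both $|e|$ and the Lipschitz constant of $e$ as a function of $\theta$ are at most $C/L$. Hence $\mu_L-\mu_\infty$ is $(C/L)$-Lipschitz. Once $L$ exceeds a constant, (A5) holds with $C$ doubled.

*Step 3. Predicted projections.* Both claims are trivial for $s>N^{-1/2}$, so assume $s\le N^{-1/2}$. By the Gaussian tail bound and Chebyshev's inequality, the event

$$
\mathcal G=\Big\{\max_i|w_i|\le2s\sqrt{\log N},\quad\frac1N\sum_i|w_i|\le2s\Big\}
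$$

has probability at least $1-C/N$. On $\mathcal G$, all observations lie in a fixed disk, so their moments are within $Cs$ of $\mu_L(\theta)$. Minimality of $\hat\theta$ and (A5) give $\operatorname{dist}(\hat\theta,\theta)\le Cs$. Therefore $|\Pi_{\hat\theta}(y_j)-\Pi_\theta(y_j)|\le C_2s$ for every $j$.

On $\mathcal G$, observation $i$ can thus be mislabeled only if some $j\ne\sigma(i)$ satisfies

$$
|\Pi_\theta(y_j)-\Pi_\theta(y_{\sigma(i)})|\le2|w_i|+2C_2s.\tag{A6}
$$

*Step 4. Counting pairs.* Summing over spherical shells gives

$$
\sum_{z\in h\mathbb Z^3,\ 0<|z|\le3}|z|^{-2}\le Ch^{-3}\le CN.\tag{A7}
$$

The noise is independent of the camera. By Lemma A1(b) and (A7), the expected number of pairs $(i,j)$ in (A6) is at most $CN^2s^2$. Adding the complement of $\mathcal G$ gives $\mathbb EW\le CN^2s^2+C$ and $\Pr[W>0]\le CN^2s^2+C/N$.

*Step 5. Counting differences.* Put $d_0=8s\sqrt{\log N}+4C_2s+12/L$. By (A1) and (A7), with probability at least $1-CNd_0^2$, every nonzero difference $z$ of model points has $|Oz|>d_0$.

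Equation (1) gives $|\Pi_\theta(y)-(Ay+o)|\le3/L$. On this event, all image distances therefore exceed

$$
d_0/2-6/L=4s\sqrt{\log N}+2C_2s,
$$

which excludes (A6) on $\mathcal G$. Hence $\Pr[W>0]\le C/N+C(Ns^2\log N+N/L^2)$. ∎

### A.6. Packing & centers in a plane

*Proof of Proposition 1.* Divide $[-3,3]^2$ into $\lfloor\sqrt{N/2}\rfloor^2$ equal squares, and pair the projections within each square. At most $N/2$ projections remain unpaired. This gives at least $N/4$ disjoint pairs at distance at most $d=O(N^{-1/2})$.

If the constant in the lower bound on $s$ is large, then $d/(\sqrt2s)\le\frac12\sqrt{\log N}$. For large $N$, Lemma A2 applies with $\beta\ge N^{-1/2}$ and gives the claim. ∎

*Proof of Proposition 2.* The map $S$ is bi-Lipschitz on $B(0,3)$ with absolute constants, its inverse being $x\mapsto x/(1+x_3/L)$. Hence $N\asymp h^{-3}$, and the model is even.

Let $y\ne y'$ be model points with image distance at most $d$. Let $x=c+t(y-c)$ be the point nearest to $y'$ on the line through $c$ and $y$. Then $x\in B(0,3)$, so $t\ne0$, and Lemma A1(a) gives $|x-y'|\le\frac52d$. Because $c_3=L$,

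$$
S(x)-S(y)=\frac{1-t}{t(1-y_3/L)}\,c.
$$

The nonzero lattice vector $z=S(y')-S(y)$ thus lies within $Cd$ of the line $\mathbb Rc$, and $|z|\le3$. For a fixed $z$, the cap bound (A1) shows that this has probability at most $CBd^2/|z|^2$. Summing with (A7) gives $CBNd^2$. ∎
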